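\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bo}{\boldsymbol{1}}
\newcommand{\tg}{\tilde g}

\begin{document}

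\begin{center}
{\LARGE \bf Coherence and Additivity in the \\[2mm]
Combination of Predictive Distributions}

\bigskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A formula for combining predictive distributions is coherent if, under
some joint law with ideal and distinct component forecasts, it returns
the conditional distribution of the outcome given the components. We
study continuous outcomes and local formulas, which combine cumulative
distribution functions threshold by threshold. Our main result
concerns local formulas that are smooth and increasing, treat both
tails alike, sharpen unanimous forecasts in a nondegenerate way, and
neither amplify a single component nor grant it a veto. Such a formula
is coherent if and only if it is not additive, that is, not an
increasing transform of a sum of increasing transforms of the
components. Coherence is thus generic in this class. For example, the
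law of the median of independent draws from each of three forecasts is
a coherent combination, whereas the beta-transformed linear pool is
not. We also show that the spread-adjusted linear pool with positive
weights is coherent for density forecasts exactly when it reduces the
spread. For continuous outcomes, these results settle a problem posed
by Gneiting and Ranjan.
\end{abstract}

\section{Introduction} \label{sec:intro}

Forecasts in meteorology, economics and many other fields are issued
as predictive distributions, and a user who receives several of them
needs a rule for merging them (Wang et al.~2023). Most rules in use are
formulas that take the component forecasts as their only input. Dawid,
DeGroot and Mortera (1995) proposed a minimal test for such a formula:
there should be at least one joint law in which each forecaster makes
correct use of her information, the forecasters sometimes disagree, and
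the formula agrees with Bayes' rule. They called such formulas
coherent. Gneiting and Ranjan (2011) carried the notion from binary
events to real-valued outcomes.

Weak as the test appears, the familiar formulas fail it. The linear
pool does (Dawid et al.~1995; Hora 2004; Ranjan and Gneiting 2010;
Gallow 2018). For continuous outcomes, so do generalized linear pools
with a square-integrable link and positive weights of sum at most one
(Gneiting and Ranjan 2011). Satop\"a\"a (2017) excluded strict means of
point forecasts when information sets are finite, and Kr\"uger (2026)
showed that quantile averaging destroys auto-calibration. Positive
results typically concern binary events (Dawid et al.~1995; Lichtendahl
et al.~2017), or formulas that involve a specified prior, or location
models with an improper flat prior (Winkler 1981).

To correct the overdispersion of the linear pool, Gneiting and Ranjan
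(2011) studied two formulas that sharpen it, namely the
beta-transformed and the spread-adjusted linear pool. They left open
whether either is coherent. Behind this question lies a more basic one:
which formulas for a continuous outcome are coherent at all? We address
it for local formulas,
\[
G(y) = g(F_1(y), \ldots, F_k(y)),
\]
where $F_1, \ldots, F_k$ are the predictive cumulative distribution
functions. This is the form of the linear, generalized linear and
beta-transformed pools, and of standard recipes for combining
confidence distributions (Singh, Xie and Strawderman 2005). There is
reason to expect a negative answer throughout. A local formula commutes
with every increasing transformation of the outcome, so it has no means
of shrinking toward the center of a proper prior. Moreover, one and the
same function $g$ must be exactly right at a continuum of thresholds.

Our main result shows that the answer is nearly always positive, and
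identifies the exceptions. Consider the smooth, increasing local
formulas that are symmetric in the two tails, sharpen unanimous
forecasts nondegenerately, and neither amplify a component nor grant it
a veto; the precise conditions are in Definition \ref{def:sharp}. For
any number $k \geq 2$ of components, {\em such a formula is coherent if
and only if it cannot be written as}
\[
g(u_1, \ldots, u_k) = \varphi \bigl( h_1(u_1) + \cdots + h_k(u_k) \bigr)
\]
{\em with continuous and strictly increasing functions $\varphi, h_1,
\ldots, h_k$.} That additive formulas fail is the elementary half. The
substance of the theorem is that there is no other obstruction. The
coherence obtained is exact, holds under a proper probability measure
with density forecasts of full support, and survives small smooth
perturbations of $g$, symmetric or not.

Section \ref{sec:local} fixes the setting. Section \ref{sec:results}
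states the characterization and applies it to specific formulas. It
also treats the spread-adjusted linear pool, which is not local, and
which with positive weights is coherent for density forecasts exactly
when its spread parameter is less than one. Section \ref{sec:proof}
contains the construction behind the main result, and Section
\ref{sec:discussion} discusses its scope.

\section{Local combination formulas} \label{sec:local}

\subsection{Prediction spaces and coherence}

We adopt the setting of Gneiting and Ranjan (2011). A prediction space
is a probability space that carries a real-valued outcome $Y$,
sub-$\sigma$-algebras $\cA_1, \ldots, \cA_k$, and random cumulative
distribution functions (CDFs) $F_1, \ldots, F_k$, where $F_i$ is
$\cA_i$-measurable. Throughout, $k \geq 2$. We write $\cC$ for the
class of the continuous CDFs on $\R$, and $\cD^+$ for the class of the
absolutely continuous CDFs that are strictly increasing on $\R$.

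\begin{definition} \label{def:coherent}
A combination formula $G : \cF^k \to \cF$ is {\em coherent}\/ relative
to a class $\cF$ of CDFs if there is a prediction space in which
\begin{itemize}
\item[(C1)] each forecast is ideal, $F_i = \cL(Y \mid \cA_i)$, and
  belongs to $\cF$ almost surely;
\item[(C2)] any two of the forecasts differ with positive probability;
\item[(C3)] $\cL(Y \mid F_1, \ldots, F_k) = G(F_1, \ldots, F_k)$ almost
  surely.
\end{itemize}
\end{definition}

The outcome can be eliminated from this definition.

\begin{lemma} \label{le:signals}
Let $V_1, \ldots, V_k$ be random signals, and let $F_i \in \cF$ be a
measurable function of $V_i$. If (C2) holds and
\begin{equation} \label{eq:fixed}
F_i(y) = \E \bigl[ G(F_1, \ldots, F_k)(y) \mid V_i \bigr]
\qquad \text{for all $i$ and $y$},
\end{equation}
then $G$ is coherent relative to $\cF$.
\end{lemma}

\begin{proof}
Given the signals, draw $Y$ from $G(F_1, \ldots, F_k)$, and put $\cA_i
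= \sigma(V_i)$. The tower property yields (C3) and, by
(\ref{eq:fixed}), also (C1).
\end{proof}

\subsection{Sharpening formulas and additive formulas}

Vectors are printed in bold, and $\bo = (1, \ldots, 1)$. A {\em
generator}\/ is a continuous function $g : [0,1]^k \to [0,1]$ that is
nondecreasing in each argument, with $g(\boldsymbol{0}) = 0$ and
$g(\bo) = 1$. It defines the {\em local formula}\/ $G(y) = g(F_1(y),
\ldots, F_k(y))$, and we apply the same adjectives to a generator and
its formula. The diagonal $\delta(u) = g(u\bo)$ describes the response
to unanimous forecasts.

\begin{definition} \label{def:sharp}
A generator $g$ is {\em sharpening}\/ if the following conditions hold.
\begin{itemize}
\item[(S1)] It is continuously differentiable on $[0,1]^k$, with
  $\partial_i g > 0$ on $(0,1)^k$ for all $i$, and $0 < g(\bu) < 1$
  whenever at most one coordinate of $\bu$ lies in $\{0,1\}$.
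\item[(S2)] $\partial_i g < 1$ on $(0,1)^k$ for all $i$.
\item[(S3)] $g(\bo - \bu) = 1 - g(\bu)$.
\item[(S4)] $\delta(u) < u$ for $0 < u < \frac12$, and $\delta'(0) < 1
  < \delta'(\frac12)$.
\end{itemize}
\end{definition}

By (S1), every forecaster matters and none has a veto. By (S2), a
revision by a single forecaster is passed on only in part. Condition
(S3) says that it makes no difference whether we forecast $Y$ or $-Y$.
By (S4), a unanimous forecast is concentrated toward its median, as is
natural when agreement rests on partly separate evidence. The
conditions on $\delta'$ merely exclude tangency.

\begin{definition}
A generator $g$ is {\em additive}\/ if $g(\bu) = \varphi(\sum_{i=1}^k
h_i(u_i))$, where $h_1, \ldots, h_k : [0,1] \to \R$ and $\varphi$ are
continuous and strictly increasing.
\end{definition}

\begin{example} \label{ex:BLP}
Let $w_1, \ldots, w_k$ be positive weights with sum one, and let
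$B_{\alpha,\beta}$ and $b_{\alpha,\beta}$ be the beta CDF and density.
The beta-transformed linear pool has the additive generator
$B_{\alpha,\beta}(\sum_i w_i u_i)$. It is sharpening if $\alpha = \beta
> 1$ and $w_i \, b_{\alpha,\alpha}(\frac12) < 1$ for all $i$. The
formula that Gneiting and Ranjan (2011) fitted to temperature forecasts
is of this kind, once its component of weight zero is dropped.
\end{example}

\section{Coherent and incoherent formulas} \label{sec:results}

\subsection{Characterization}

\begin{theorem} \label{th:main}
For a sharpening generator $g$ the following statements are equivalent.
\begin{itemize}
\item[\rm (i)] The generator $g$ is not additive.
\item[\rm (ii)] It is coherent relative to the class $\cC$.
\item[\rm (iii)] It is coherent relative to the class $\cD^+$.
\item[\rm (iv)] Every generator that satisfies (S1) and is sufficiently
  close to $g$ in the $C^1$ norm is coherent relative to the class
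  $\cD^+$.
\end{itemize}
\end{theorem}

Evidently, (iv) implies (iii), and (iii) implies (ii). Section
\ref{sec:proof} proves that (i) implies (iv). The remaining implication
needs none of the conditions (S1)--(S4).

\begin{proposition} \label{prop:additive}
No additive generator is coherent relative to the class $\cC$.
\end{proposition}

\begin{proof}
Suppose that (C1) and (C3) hold. Normalize $h_i(0) = 0$ and put $h =
\varphi^{-1}$, so that $h(G) = \sum_i h_i(F_i)$. The variable $U_i =
F_i(Y)$ is uniform and independent of $F_i$, and $U = G(Y)$ is uniform
and independent of $G$. Let $H_i(u) = \int_0^1 (h_i(u) - h_i(s))^+ \dd
s$, and define $H$ from $h$ in the same way. For fixed $y$, the
differences $h_i(F_i(y)) - h_i(U_i)$ are all nonnegative or all
nonpositive. Their positive parts therefore add up to $(h(G(y)) -
h(U))^+$, whence
\begin{equation} \label{eq:H}
\E \, H(G(y)) = \sum_i \E \, H_i(F_i(y)).
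\end{equation}
As $h_i$ is increasing and the event $\{U \leq t\}$ has probability $t$,
\[
\int_0^t h(s) \dd s = \sum_i \E \, [ h_i(U_i) ; \, U \leq t ]
\geq \sum_i \int_0^t h_i(s) \dd s.
\]
Furthermore, $H_i(u_i) \geq t h_i(u_i) - \int_0^t h_i(s) \dd s$, with
equality only if $t = u_i$. Taking $t = g(\bu)$ and summing, we find
that $\sum_i H_i(u_i) \geq t h(t) - \int_0^t h(s) \dd s = H(g(\bu))$,
with equality only if $u_1 = \cdots = u_k$. By (\ref{eq:H}), $F_1(y) =
\cdots = F_k(y)$ almost surely for every $y$, so (C2) fails.
\end{proof}

\begin{corollary} \label{cor:generic}
The sharpening generators that are coherent relative to $\cD^+$ form an
open and dense subset of the sharpening generators, in the $C^1$ norm.
\end{corollary}

\begin{proof}
Openness follows from (iv). For density, hold $u_3, \ldots, u_k$ fixed.
Any additive generator satisfies the Thomsen condition (see Debreu
1960): if $g(a_1,b_0) = g(a_0,b_1)$ and $g(a_2,b_0) = g(a_0,b_2)$, then
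$g(a_2,b_1) = g(a_1,b_2)$. If $g$ is additive, six distinct points of
this kind can be found in any ball. Take a small ball in the open cube
that avoids the diagonal. Add to $g$ a small smooth bump that is
supported in the ball and is nonzero at exactly one of the six points,
and subtract its mirror image under $\bu \mapsto \bo - \bu$. The result
is sharpening and not additive.
\end{proof}

\begin{example} \label{ex:needed}
Neither (S2) nor (S3) can be dropped from Theorem \ref{th:main}. Let
$g$ be as in Example \ref{ex:BLP}, with $\alpha, \beta > 1$, and let
$\tg$ be a generator that is uniformly close to $g$ and coherent
relative to $\cC$. With $U_i = F_i(Y)$, the variable
$B_{\alpha,\beta}^{-1}(\tg(U_1, \ldots, U_k))$ has the beta law and is
uniformly close to $\sum_i w_i U_i$. The latter has mean $\frac12$ and
standard deviation at least $(2w_1 - 1)/\sqrt{12}$. Thus all generators
near $g$ are incoherent, additive or not, if $\alpha \neq \beta$, and
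also if $w_1 > \frac12$ and $\alpha = \beta$ is large.
\end{example}

\subsection{Beta-transformed linear pool and majority pool}

Let $3 \leq 2m - 1 \leq k$. Select $2m - 1$ of the forecasters at
random, draw one value from each selected forecast, independently, and
report the distribution of the median of the draws. If the selection is
with replacement, this is the beta-transformed linear pool with equal
weights and $\alpha = \beta = m$. If it is without replacement, we call
the result the {\em majority pool}. For $k = 3$ it reads
\[
G = F_1 F_2 + F_1 F_3 + F_2 F_3 - 2 F_1 F_2 F_3.
\]
It should not be confused with the pointwise median of the CDFs, which
was studied by Hora et al.~(2013).

\begin{corollary} \label{cor:majority}
No beta-transformed linear pool with positive weights is coherent
relative to $\cC$. Every majority pool is coherent relative to $\cD^+$,
and so is every mixture of it with the equally weighted linear pool in
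which it has positive weight.
\end{corollary}

\begin{proof}
The first claim is a case of Proposition \ref{prop:additive}. The
generator $g$ of the majority pool is the probability that at least $m$
of the selected forecasters succeed in independent trials with success
probabilities $u_i$. The derivative $\partial_i g$ is the probability
that $i$ is selected and the other selected trials are evenly split.
Conditions (S1)--(S3) follow. The diagonal $B_{m,m}$ is strictly convex
on $[0,\frac12]$, which gives (S4). The mixtures inherit these
properties.

All these generators are invariant under permutations and affine in
each argument. Hence $g = A + B (u_1 + u_2) + C u_1 u_2$, where $A$,
$B$ and $C$ depend on $u_3, \ldots, u_k$ only, and
$g(\frac12,\frac12,\cdot) - g(0,1,\cdot) = C/4$. By (S3), $C$ vanishes
at $u_3 = \cdots = u_k = \frac12$. If $g$ were additive, then $C$ would
vanish everywhere. By permutation invariance $g$ would be affine,
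contrary to (S4). Now apply Theorem \ref{th:main}.
\end{proof}

\subsection{Spread-adjusted linear pool}

If $F \in \cD^+$ has median $\mu$ and $X$ has law $F$, let $F^c$ be the
law of $\mu + c(X - \mu)$. The spread-adjusted linear pool with
parameter $c > 0$ is $G = \sum_i w_i F_i^c$.

\begin{theorem} \label{th:SLP}
For any positive weights with sum one, the spread-adjusted linear pool
is coherent relative to the class $\cD^+$ if and only if $c < 1$.
\end{theorem}

\begin{proof}
If $c = 1$ we have the linear pool, which is additive. Let $c > 1$. The
concentration $\kappa(F) = \sup_y \, (F(y+1) - F(y))$ is convex in $F$,
and $\kappa(F^c) < \kappa(F)$ for $F \in \cD^+$, because the suprema
are attained and $F$ is strictly increasing. Coherence would give $F_i
= \E[G \mid F_i]$, and so
\[
\sum_i w_i \, \E \, \kappa(F_i) \leq \E \, \kappa(G)
\leq \sum_i w_i \, \E \, \kappa(F_i^c) < \sum_i w_i \, \E \, \kappa(F_i),
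\]
which is absurd. For $c < 1$ a prediction space is constructed in the
Appendix.
\end{proof}

\section{Construction of the prediction space} \label{sec:proof}

In this section $g$ is sharpening and not additive, and we prove
statement (iv) of Theorem \ref{th:main}. Finitely many forecasts in
$\cD^+$ cannot suffice. At a low enough threshold their largest value
$u$ would lie in $(0,\frac12)$, and (\ref{eq:fixed}) would give $u \leq
\delta(u)$.

We first solve (\ref{eq:fixed}) in a location model with a flat prior.
A wide proper prior leaves a small error, which at each threshold can
be absorbed by changing the shape of the forecasts, except for one
scalar equation. To satisfy that equation we couple the model weakly to
a second copy and adjust the position of the copy. The second copy then
needs a third, and so on. The question is whether the copies can have
finite total probability. They can, because for a formula that is not
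additive the influence of one copy on another need not be reciprocated.

Several tools are borrowed. The location model is a standing front of a
bistable nonlocal equation, of the kind studied by Bates et al.~(1997)
and Chen (1997). The reduction to equations for the positions of fronts
is familiar from Carr and Pego (1989), and we solve these equations by
a graph transform (Hirsch, Pugh and Shub 1977). Lemma \ref{le:asym}
uses the standard uniqueness argument of limited-angle tomography
(Natterer 1986). We prove what we need.

By reflection in the faces of the cube and a cutoff, there is a bounded
linear operator that extends $C^1$ functions on $[0,1]^k$ to compactly
supported $C^1$ functions on $\R^k$. We apply it to all generators. For
a tuple $x = (x_1, \ldots, x_k)$ of functions on $\R$ we write $x(\bz)
= (x_1(z_1), \ldots, x_k(z_k))$, and $\mathrm{d}\bz_{-i}$ denotes
integration over all coordinates but the $i$th. Let $\cB$ be the space
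of the tuples of bounded continuous functions, with the supremum norm,
and let $\langle \ell, f \rangle = \sum_i \int \ell_i(z) f_i(z) \dd z$.

\subsection{A location model with a flat prior}

A {\em kernel}\/ is an even $C^1$ function $q \geq 0$ on $\R^k$ that is
invariant under translations along $\bo$, vanishes when $\max_i z_i -
\min_i z_i$ is large, and satisfies $\int q \dd\bz_{-i} = 1$ for one,
and hence every, $i$. Let $D_1, \ldots, D_k$ be independent, with an
even $C^1$ density $\rho$ that is positive exactly on
$(-\frac12,\frac12)$. Then $p(\bz) = \int \prod_j \rho(z_j - s) \dd s$
is a kernel. Define
\begin{equation} \label{eq:T}
(Tx)_i(z_i) = \int g(x(\bz)) \, p(\bz) \dd\bz_{-i}
= \E \, g \bigl( x_1(z_i + D_1 - D_i), \ldots, x_k(z_i + D_k - D_i) \bigr).
\end{equation}

\begin{lemma} \label{le:front}
There is a tuple $K$ of continuously differentiable CDFs with values in
$(0,1)$ such that $TK = K$ and $K_i(-z) = 1 - K_i(z)$.
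\end{lemma}

\begin{proof}
Consider the tuples of nondecreasing functions $x_i : \R \to [0,1]$
that vanish on $(-\infty,-N)$ and satisfy $x_i(-z) = 1 - x_i(z)$ almost
everywhere. They form a compact convex subset of $L^1([-N,N])^k$. By
(S3), the restriction of $T$ to $[-N,N]$ maps this set continuously
into itself. Schauder's theorem yields a right-continuous tuple $x^N$
with $x^N = Tx^N$ on $[-N,N)$. We have $x_i^N \leq \frac12$ on
$(-\infty,0)$. The inequality is strict below $-N$, and by (\ref{eq:T})
and (S1) strictness spreads in unit steps to all of $(-\infty,-1]$.

By Helly's theorem a subsequence converges almost everywhere to a
nondecreasing, right-continuous tuple $K$, and $TK = K$. Letting $z \to
-\infty$ in this equation shows that the $K_i$ have a common limit,
which is a fixed point of $\delta$. By (S4) it is $0$ or $\frac12$.

Suppose that it is $\frac12$. Then $u_j = \frac12 - x_j^N$ tends to
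zero locally uniformly along the subsequence. By (S4) we can choose $0
< \beta_j < \partial_j g(\frac12 \bo)$ and $M > 2$ with $\cos(\pi/M)
\sum_j \beta_j > 1$. For large $N$,
\[
u_i(z) \geq \sum_j \beta_j \, \E \, u_j(z + D_j - D_i)
\qquad \text{for } z \in J = [-M-1,-1].
\]
Let $\psi(z) = \sin(\pi(z+M+1)/M)$ on $J$ and $\psi = 0$ elsewhere. If
$D$ is symmetric and $|D| \leq 1$, then $\E \, \psi(z - D) \geq
\cos(\pi/M) \, \psi(z)$ for all $z$. As $u_j \geq 0$ on $(-\infty,0)$,
it follows that $\int \psi u_i \geq \cos(\pi/M) \sum_j \beta_j \int
\psi u_j$. These integrals are positive, so multiplying by $\beta_i$
and summing gives a contradiction. Hence the $K_i$ are CDFs.

Suppose that the largest of the numbers $\inf \{ z : K_j(z) > 0 \}$ is
finite and is attained at $j = i$. For $z_i$ slightly below it, all
arguments of $g$ in (\ref{eq:T}) but the $i$th are positive with
positive probability. Then $K_i(z_i) > 0$ by (S1), a contradiction.
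Thus $K_i > 0$, and by symmetry $K_i < 1$. Finally, $u = K_i(z_i)$ is a
root of
\begin{equation} \label{eq:implicit}
\int \bigl[ g(K_1(z_1), \ldots, u, \ldots, K_k(z_k)) - u \bigr] \,
p(\bz) \dd\bz_{-i},
\end{equation}
where $u$ is the $i$th argument. This is a $C^1$ function of $(u,z_i)$
whose derivative in $u \in (0,1)$ is negative by (S2). So the root is
unique, and $K_i$ is $C^1$ by the implicit function theorem.
\end{proof}

The derivative of $T$ at $K$ is the operator $A$ given by
\[
(Af)_i(z_i) = \sum_j \int \partial_j g(K(\bz)) f_j(z_j) \, p(\bz) \dd\bz_{-i}
= d_i(z_i) f_i(z_i) + \sum_{j \neq i} \int A_{ij}(z_i,z_j) f_j(z_j) \dd z_j.
\]
Here $d_i$ is continuous with values in $(0,1)$, and $A_{ij}$ is
bounded and continuous, positive if $|z_i - z_j| < 1$, and zero
otherwise. We record two consequences. First, $(A\bo)_i(z) \to
\delta'(0)$ as $|z| \to \infty$, so that there are $\gamma_0 < 1$ and
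$R_0$ with
\begin{equation} \label{eq:rows}
(A\bo)_i(z) \leq \gamma_0 \quad \text{for } |z| \geq R_0,
\qquad d_i(z) \leq \gamma_0 \quad \text{for all } z.
\end{equation}
Second, {\em zeros spread}: if $f = Af$ is continuous and nonnegative
and $f_i(z) = 0$, then $f_j$ vanishes on $(z-1,z+1)$ for $j \neq i$,
and by iteration $f = 0$. The same holds for the transpose $A^*$.

\begin{lemma} \label{le:linear}
The densities $K_i'$ are positive and decay exponentially. There is a
tuple $\ell$ of positive, even, bounded and continuous functions, each
with a finite exponential moment, such that $A^* \ell = \ell$ and
\[
(I - A) \, \cB = \{ f \in \cB : \langle \ell, f \rangle = 0 \}.
\]
\end{lemma}

\begin{proof}
Differentiation of (\ref{eq:T}) gives $K' = AK'$, so $K' > 0$ because
zeros spread. Implicit differentiation in (\ref{eq:implicit}) and
(\ref{eq:rows}) show that $K'$ is bounded. For $r \geq R_0$, its
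supremum over $|z| \geq r + 1$ is at most $\gamma_0$ times its supremum
over $|z| \geq r$, which gives the decay.

Let $A_1$ be the integral part of $A$, multiplied by a continuous,
compactly supported function of $z_i$ that takes values in $[0,1]$ and
equals one on $[-R_0,R_0]$. Then $A_1$ is compact on $\cB$, its
transpose is compact on $L^1(\R)^k$, and $\|A - A_1\| \leq \gamma_0$.
Hence $I - A$ on $\cB$ and $I - A^*$ on $L^1(\R)^k$ are Fredholm
operators of index zero.

The adjoint of $I - A^*$ annihilates $K'$, so $A^* \ell = \ell$ for
some integrable $\ell \neq 0$. Now $A^* |\ell| - |\ell|$ is nonnegative
and orthogonal to $K'$, and thus vanishes. So we may take $\ell \geq
0$. The equation $(1 - d_j) \, \ell_j = \sum_{i \neq j} \int \ell_i(z)
A_{ij}(z,\cdot) \dd z$ shows that $\ell$ is bounded and continuous, and
it is positive because zeros spread. By (S3), $A$ commutes with the
reflection $z \mapsto -z$, so we may symmetrize $\ell$. By
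(\ref{eq:rows}), the total mass of $\ell$ on $|z| \geq r + 1$ is at
most $\gamma_0$ times its mass on $|z| \geq r$, for $r \geq R_0$. This
gives an exponential moment.

Let $f = Af \in \cB$, and let $\alpha$ be the least number such that
$\alpha K' - f \geq 0$ on $[-R_0,R_0]$. By (\ref{eq:rows}), the
supremum of the negative part of $\alpha K' - f$ is at most $\gamma_0$
times itself. So $\alpha K' - f$ is nonnegative and has a zero, whence
$f = \alpha K'$. The range of $I - A$ therefore has codimension one.
Being annihilated by $\ell$, it is as stated.
\end{proof}

\subsection{Asymmetric influence}

The influence of the other forecasters on forecaster $i$, and her
influence on them, are measured by the positive, even functions
\[
P_i(\bz) = \ell_i(z_i) \sum_{j \neq i} \partial_j g(K(\bz)) K_j'(z_j),
\qquad
P_i^*(\bz) = \partial_i g(K(\bz)) K_i'(z_i) \sum_{j \neq i} \ell_j(z_j).
\]
The next lemma is the only place where we use that $g$ is not additive.

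\begin{lemma} \label{le:asym}
After relabeling the forecasters, there are $\lambda > 0$ and kernels
$q_0$ and $q_1$ such that, with $\Lambda \bze = (\lambda \zeta_1,
\zeta_2, \ldots, \zeta_k)$,
\begin{equation} \label{eq:asym}
\frac{\int P_1(\Lambda\bze) \, q_0(\bze) \dd\bze}
     {\int P_1^*(\Lambda\bze) \, q_0(\bze) \dd\bze}
>
\frac{\int P_1(\Lambda\bze) \, q_1(\bze) \dd\bze}
     {\int P_1^*(\Lambda\bze) \, q_1(\bze) \dd\bze}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $P_i/P_i^*$ is constant for every $i$. Since $AK' = K'$
and $A^*\ell = \ell$, both $\int P_i \, p$ and $\int P_i^* p$ equal
$\int \ell_i (1 - d_i) K_i'$. So $P_i = P_i^*$, which is to say that
\[
\partial_i g(K(\bz)) \, \frac{K_i'(z_i)}{\ell_i(z_i)}
= \frac{\sum_j \partial_j g(K(\bz)) K_j'(z_j)}{\sum_j \ell_j(z_j)}.
\]
Define $h_i$ on $(0,1)$ by $h_i' \circ K_i = \ell_i / K_i'$. In the
coordinates $h_i(u_i)$, which range over a product of intervals, all
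partial derivatives of $g$ are equal and positive. Hence $g(\bu) =
\varphi(\sum_i h_i(u_i))$ on the open cube, with $\varphi$ strictly
increasing onto $(0,1)$. If $h_i$ were unbounded, $g$ would equal $0$
or $1$ on a face of the cube, contrary to (S1). So the representation
extends to the closed cube, and $g$ is additive. As this is excluded,
we may assume that $P_1/P_1^*$ is not constant.

If the lemma fails, then for every $\lambda > 0$ there is a number
$r_\lambda$ such that $\int (P_1 - r_\lambda P_1^*)(\Lambda\bze) \,
q(\bze) \dd\bze = 0$ for all kernels $q$. The integral of $P_1 -
r_\lambda P_1^*$ over the line through $\bz$ with direction $(\lambda,
1, \ldots, 1)$ is even in $\bz$, and continuous by Lemma
\ref{le:linear}. Therefore all these line integrals vanish.

Fix $\bz$ and restrict $P_1$ and $P_1^*$ to the plane of the points
$\bz + (x, x', \ldots, x')$. Both restrictions have a finite
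exponential moment in $(x,x')$. By Fubini's theorem $r_\lambda$ is the
ratio of their integrals, so that $r_\lambda = r$ does not depend on
$\lambda$. The Fourier transform of the restriction of $P_1 - rP_1^*$
then vanishes on the line orthogonal to $(\lambda,1)$ for every
$\lambda > 0$. Being real analytic, it vanishes identically. Thus
$P_1(\bz) = r P_1^*(\bz)$ for all $\bz$, a contradiction.
\end{proof}

\subsection{The signals}

The copies of the location model are indexed by {\em levels}\/ $n = 0,
1, \ldots$ Let $\lambda_n = \lambda$ for even $n$ and $\lambda_n = 1$
for odd $n$, and put
\[
K_i^n(\zeta) = K_i(\lambda_n \zeta), \qquad
\ell_i^n(\zeta) = \lambda_n \ell_i(\lambda_n \zeta), \qquad
p_n(\bze) = \lambda_n^{k-1} p(\lambda_n \bze).
\]
Lemmas \ref{le:front} and \ref{le:linear} hold for these objects and
the corresponding operators $T_n$ and $A_n$.

Levels $n$ and $n + 1$ are joined by a {\em link}. In link $n$,
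forecaster $i$ is at level $\nu_n(i)$, which is the even member of
$\{n, n+1\}$ if $i = 1$, and the odd member otherwise. Let $\be_n \in
\{0,1\}^k$ have the coordinates $\nu_n(i) - n$. For even $n$ let $q_n =
q_0$ and
\[
a_n = \lambda \int P_1(\Lambda\bze) \, q_n(\bze) \dd\bze, \qquad
b_n = \lambda \int P_1^*(\Lambda\bze) \, q_n(\bze) \dd\bze.
\]
For odd $n$ let $q_n = q_1$, and interchange $P_1$ and $P_1^*$ in these
definitions. By (\ref{eq:asym}) there is a $\theta \in (0,1)$ with
$\theta^2 a_0 a_1 > b_0 b_1$. Define masses by
\begin{equation} \label{eq:masses}
m_0 = 1, \qquad m_n = \frac{b_{n-1}}{\theta a_n} \, m_{n-1}.
\end{equation}
Then $m_{n+2}/m_n = b_0 b_1/(\theta^2 a_0 a_1) < 1$, so that $\sum_n
m_n < \infty$.

Let $\eta > 0$ be small and $\chi(\xi) = 1/\cosh(\eta^2 \xi)$. The
signal $V_i$ consists of a level and a location $\xi_i \in \R$. For
each $n$ we assign the mass
\begin{align*}
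m_n \, p_n(\bxi) \, \chi(\xi_1) \dd\bxi
&\quad \text{to the levels } (n, \ldots, n), \\
\eta \, m_n \, q_n(\bxi) \, \chi(\xi_1) \dd\bxi
&\quad \text{to the levels } (\nu_n(1), \ldots, \nu_n(k)).
\end{align*}
The total mass $(1 + \eta) \sum_n m_n \int \chi$ is finite, and
normalization gives the joint law of the signals.

Let $\tg$ be any generator that satisfies (S1), with $\|\tg -
g\|_{C^1(\R^k)} \leq \eta^2$. Write $x_i^n(\xi,y)$ for the value at $y$
of the forecast that forecaster $i$ issues on receiving the signal
$(n,\xi)$. With $y$ suppressed, equation (\ref{eq:fixed}) for $\tg$
reads
\begin{multline} \label{eq:system}
\int \bigl[ \tg(x^n(\bxi)) - x_i^n(\xi_i) \bigr] \, p_n(\bxi) \,
\frac{\chi(\xi_1)}{\chi(\xi_i)} \dd\bxi_{-i} \\
+ \eta \sum_{l \,:\, \nu_l(i) = n} \frac{m_l}{m_n}
\int \bigl[ \tg(x^{\nu_l}(\bxi)) - x_i^n(\xi_i) \bigr] \, q_l(\bxi) \,
\frac{\chi(\xi_1)}{\chi(\xi_i)} \dd\bxi_{-i} = 0,
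\end{multline}
where $x^{\nu_l}$ is the tuple with the components $x_j^{\nu_l(j)}$.
Only $l = n - 1$ and $l = n$ can occur in the sum. The system is the
same for all $y$. We need a curve of solutions that rises continuously
from $0$ to $1$.

\subsection{A curve of solutions}

We look for solutions of the form
\begin{equation} \label{eq:ansatz}
x_i^n(\xi) = X_i^n(t_n - \xi), \qquad X^n = K^n + \eta \, v_n,
\end{equation}
with positions $t_n \in \R$ and shape corrections $v_n \in \cB$. Let
$s_n = t_{n+1} - t_n$, with the conventions $s_{-1} = 0$ and $v_{-1} =
0$. For a forecaster $j$ at level $n'$, substitute $\zeta_j = t_{n'} -
\xi_j$. Then $p_n(\bxi) = p_n(\bze)$ and $q_l(\bxi) = q_l(\bze - s_l
\be_l)$. After division by $\eta$, the system (\ref{eq:system}) becomes
\begin{equation} \label{eq:linearized}
(I - A_n) \, v_n = f_n(s_{n-1},s_n)
+ E_n(t_n, s_{n-1}, s_n, v_{n-1}, v_n, v_{n+1}),
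\end{equation}
where $f_n$ takes values in $\cB$ and has the components
\[
\zeta_i \mapsto \sum_{l \,:\, \nu_l(i) = n} \frac{m_l}{m_n}
\int \bigl[ g(K(\Lambda\bze)) - K_i^n(\zeta_i) \bigr] \,
q_l(\bze - s_l \be_l) \dd\bze_{-i}.
\]
There are at most three different maps $f_n$, and they are bounded and
Lipschitz on $[-1,1]^2$. All products of spaces carry the maximum norm.

The remainder $E_n$ also takes values in $\cB$. If the $s_l$ lie in
$[-1,1]$ and the $v_l$ in a fixed ball, then {\em its norm and its
Lipschitz constant in all six arguments tend to zero as $\eta \to 0$,
uniformly in $n$ and $\tg$}. Indeed, it is the sum of four terms, each
with this property.
\begin{itemize}
\item[(a)] The Taylor remainder $\eta^{-1} [T_n(K^n + \eta v_n) - K^n -
  \eta A_n v_n]$ vanishes at $v_n = 0$. Its Lipschitz constant is
  $o(1)$, because $\nabla g$ is uniformly continuous.
\item[(b)] Replacing each $K_j^{n'}$ by $X_j^{n'}$ in the link
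  integrals contributes $O(\eta)$, both in norm and in Lipschitz
  constant. Here the $s_l$ enter only through the $C^1$ kernels.
\item[(c)] Replacing $g$ by $\tg$ contributes $\eta^{-1} O(\eta^2)$ in
  both senses.
\item[(d)] So does the factor $\chi(\xi_1)/\chi(\xi_i)$. Since $|(\log
  \chi)'| \leq \eta^2$ and $\xi_1 - \xi_i$ is bounded on the supports,
  this factor is $1 + O(\eta^2)$ and has derivatives of order $\eta^2$.
  It is the only place where $t_n$ enters.
\end{itemize}

Next we compute $\langle \ell^n, f_n \rangle$. By a change of
variables, the terms with $l = n$ contribute
\[
\sum_{i \,:\, \nu_n(i) = n} \int \ell_i^n(\zeta_i)
\bigl[ g \bigl( K(\Lambda(\bze + s_n \be_n)) \bigr) - K_i^n(\zeta_i) \bigr]
\, q_n(\bze) \dd\bze.
\]
This is a $C^1$ function of $s_n$. It vanishes at zero, where the
integrand is odd by (S3), and its derivative there is $a_n$. For $l = n
- 1$ we use that $q_l(\bze - s_l \be_l) = q_l(\bze + s_l(\bo -
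\be_l))$, and obtain a similar expression with the shift $-s_{n-1}(\bo
- \be_{n-1})$. It also vanishes at zero, with derivative $-b_{n-1}
m_{n-1}/m_n = -\theta a_n$, by (\ref{eq:masses}). Consequently,
\[
\langle \ell^n, f_n(s_{n-1},s_n) \rangle
= a_n \bigl( s_n - \theta s_{n-1} - r_n(s_{n-1},s_n) \bigr),
\]
where $r_n$ is $C^1$ and vanishes at the origin together with its
gradient. By Lemma \ref{le:linear} there are bounded operators $M_n$ on
$\cB$, depending only on the parity of $n$, such that $(I - A_n) M_n f
= f$ whenever $\langle \ell^n, f \rangle = 0$. Thus
(\ref{eq:linearized}) holds if
\begin{equation} \label{eq:reduced}
s_n = \theta s_{n-1} + r_n(s_{n-1},s_n) - \frac{\langle \ell^n, E_n \rangle}{a_n},
\qquad
v_n = M_n (f_n + E_n).
\end{equation}

Let $C \geq 1$ bound the norms and the Lipschitz constants of the maps
$M_n f_n$ on $[-1,1]^2$. Fix $\theta' \in (\theta,1)$, and then $\sigma
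\in (0,\frac12]$ so small that $\theta' < 1 - \sigma$ and every $r_n$
has Lipschitz constant at most $\theta' - \theta$ on
$[-\sigma,\sigma]^2$.

\begin{lemma} \label{le:curve}
For all sufficiently small $\eta$ there are functions $s_n : \R \to
\R$, bounded by $\sigma$ and $\sigma$-Lipschitz, and $v_n : \R \to
\cB$, bounded by $2C$ and $2C$-Lipschitz, with the following property.
If $y \in \R$ and
\begin{equation} \label{eq:positions}
t_0 = y, \qquad t_{n+1} = t_n + s_n(t_n),
\end{equation}
then the values $s_n(t_n)$ and $v_n(t_n)$ satisfy (\ref{eq:reduced})
for all $n \geq 0$.
\end{lemma}

\begin{proof}
The sequences of functions that obey the stated bounds form a complete
metric space under the distance
\[
\sup_{n,t} \, \max \bigl\{ |s_n(t) - \bar s_n(t)|, \;
\|v_n(t) - \bar v_n(t)\| / (4C) \bigr\}.
\]
Given such a sequence, a level $n$ and $t \in \R$, put $t^+ = t +
s_n(t)$, and let $t^-$ be the unique solution of $t^- + s_{n-1}(t^-) =
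t$. Both are Lipschitz in $t$, with constant at most $1/(1-\sigma)$.
Define new values of $s_n(t)$ and $v_n(t)$ by evaluating the right-hand
sides of (\ref{eq:reduced}) at
\[
\bigl( t, \; s_{n-1}(t^-), \; s_n(t), \; v_{n-1}(t^-), \; v_n(t), \;
v_{n+1}(t^+) \bigr).
\]
The new $s_n$ is bounded by $\theta'\sigma + o(1)$ and has Lipschitz
constant at most $\theta'\sigma/(1-\sigma) + o(1)$. For the new $v_n$
both bounds are $C + o(1)$. For small $\eta$ the space is therefore
mapped into itself.

Consider two sequences at distance $d$. Their points $t^\pm$ differ by
at most $d/(1-\sigma)$, and so do their values $s_{n-1}(t^-) = t -
t^-$. Their arguments in $\cB$ differ by at most $8Cd$. Hence the new
$s_n$ differ by at most $(\theta'/(1-\sigma) + o(1)) \, d$, and the new
$v_n$ by at most $(2C + o(1)) \, d$. For small $\eta$ the map is a
contraction, and its fixed point has the required property.
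\end{proof}

By (\ref{eq:positions}), each $t_n = t_n(y)$ is an increasing Lipschitz
bijection of $\R$. Through (\ref{eq:ansatz}) we have obtained jointly
continuous functions $x_i^n(\xi,y)$ that solve (\ref{eq:system}) for
every $y$.

\subsection{The solutions are distribution functions}

\begin{lemma} \label{le:CDF}
For all sufficiently small $\eta$, every function $y \mapsto
x_i^n(\xi,y)$ belongs to $\cD^+$, and (C2) holds.
\end{lemma}

\begin{proof}
Equation (\ref{eq:system}) expresses $x_i^n(\xi,y)$ as an average of
values $\tg(\bu)$, where $\bu$ lists the forecasts at $y$ of all $k$
forecasters. The averaging measure on the signals does not depend on
$y$. Write $\zeta = t_n(y) - \xi$, and let $L$ bound $|\zeta_j -
\zeta_i|$ on the supports of all the integrands. By (S3) and (S4) there
are $\gamma < 1$ and $a \in (0,\frac12)$ such that, for small $\eta$,
\[
\textstyle \sum_j |\partial_j \tg| \leq \gamma
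\quad \text{on} \quad [-a,a]^k \cup [1-a,1+a]^k.
\]
Choose $R$ with $K_j^n(L - R) \leq a/2$ for all $j$ and $n$. Take
$\eta$ so small that $|X_i^n - K_i^n| \leq a/2$, with $X_i^n > 0$ on
$[-R,\infty)$ and $X_i^n < 1$ on $(-\infty,R]$. If $\zeta \leq -R$, all
the vectors $\bu$ in the average lie in $[-a,a]^k$. If $\zeta \geq R$,
they lie in $[1-a,1+a]^k$.

{\em Range.} Fix $y$, and let $\omega$ be the supremum of the negative
parts of all the $X_i^n$. If $\zeta \leq -R$, then $\tg(\bu) \geq
\tg(\bu^+) - \gamma\omega \geq -\gamma\omega$. So $\omega \leq
\gamma\omega$, and $\omega = 0$. If the functions $X_1^n, \ldots,
X_k^n$ had a zero, there would be a largest one. At that zero the other
$k - 1$ coordinates of $\bu$ are positive with positive probability,
and the average is positive by (S1). Hence $X_i^n > 0$. In the same
way, $X_i^n < 1$.

{\em Limits.} On $[0,a]^k$ we have $\tg(\bu) \leq \gamma \max_j u_j$.
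By induction, $X_i^n(\zeta) \leq \gamma^N$ for $\zeta \leq -R - NL$ and
$N = 0, 1, \ldots$, whatever the value of $y$. Thus $x_i^n(\xi,y) \to
0$ as $y \to -\infty$. Likewise the limit at $+\infty$ is $1$.

{\em Regularity.} Fix $y$. Replace $x_i^n(\xi_i)$ by a variable $u \in
[0,1]$ throughout the left-hand side of (\ref{eq:system}). The result
is a $C^1$ function of $(u,\zeta_i)$, because $\zeta_i$ now enters only
through the kernels and $\chi$. As $\eta \to 0$, it converges with its
first derivatives to the version of (\ref{eq:implicit}) for level $n$,
uniformly in $u$, $\zeta_i$, $n$ and $y$. By (\ref{eq:rows}), its
derivative in $u$ is negative and bounded away from zero along the
continuous curve of roots $u = X_i^n(\zeta_i)$. By the implicit
function theorem $X_i^n$ is $C^1$, and
\begin{equation} \label{eq:slope}
(X_i^n)' = (K_i^n)' + o(1),
\end{equation}
uniformly in $\zeta$, $n$ and $y$. Now let $y < y'$ and $\zeta' =
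t_n(y') - \xi > \zeta$. Since $t \mapsto \eta v_n(t)$ has Lipschitz
constant at most $2C\eta$, we obtain
\begin{equation} \label{eq:increment}
x_i^n(\xi,y') - x_i^n(\xi,y)
= K_i^n(\zeta') - K_i^n(\zeta) + o(1) \, (\zeta' - \zeta),
\end{equation}
again uniformly. So $x_i^n(\xi,\cdot)$ is Lipschitz. For small $\eta$,
the increment (\ref{eq:increment}) is positive whenever $-R \leq \zeta
< \zeta' \leq R$.

{\em Monotonicity.} Fix $y < y'$, and let $\omega$ now be the supremum
of $(x_i^n(\xi,y) - x_i^n(\xi,y'))^+$ over $i$, $n$ and $\xi$. Let
$\bu$ and $\bu'$ be the forecasts at $y$ and $y'$ for the same signals.
If $\zeta \leq -R$, then
\[
\tg(\bu) - \tg(\bu') \leq \tg(\bu) - \tg(\bu \wedge \bu') \leq \gamma\omega.
\]
If $\zeta' \geq R$, then $\tg(\bu) - \tg(\bu') \leq \tg(\bu \vee \bu')
- \tg(\bu') \leq \gamma\omega$. In the remaining case
(\ref{eq:increment}) is positive. Therefore $\omega \leq \gamma\omega$,
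and the forecasts are nondecreasing.

Suppose that $x_i^n(\xi,y) = x_i^n(\xi,y')$. As $\tg$ is strictly
increasing on the open cube, the same equality holds for the other
forecasters at level $n$ and all locations within $1/\lambda_n$ of
$\xi$. By iteration it holds throughout level $n$. But at the location
$t_n(y)$ the forecast increases strictly just to the right of $y$, by
(\ref{eq:increment}). This contradiction shows that the forecasts
belong to $\cD^+$.

{\em Disagreement.} By (\ref{eq:slope}), $x_j^0(\xi_j,0)$ is strictly
decreasing in $\xi_j \in [-R,R]$. Consider the event, of positive
probability, that all levels are zero and $|\xi_j| < R$. On it the
locations have a joint density, so that $F_i(0) \neq F_j(0)$ almost
surely for $i \neq j$.
\end{proof}

How small $\eta$ must be depends on $g$, but not on $\tg$. By Lemmas
\ref{le:signals} and \ref{le:CDF}, every $\tg$ as above is coherent
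relative to $\cD^+$. This completes the proof of Theorem \ref{th:main}.

\section{Discussion} \label{sec:discussion}

Among the sharpening formulas of Definition \ref{def:sharp}, additivity
is the only obstruction to coherence for a continuous outcome. The
common practice of transforming the forecasts, averaging them and
transforming back thus leads to exactly those members of the class that
can never be Bayesian. Neither locality nor the absence of a prior from
the formula is to blame. Indeed, a coherent formula in this class is
compatible with every continuous, strictly increasing marginal CDF for
the outcome, as one sees by applying an increasing transformation to
$Y$ in our construction.

The results also bear on the use of coherence as a criterion. It does
not conflict with parsimony, since the majority pool and the
spread-adjusted linear pool with $c < 1$ both have it. On the other
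hand, Corollaries \ref{cor:generic} and \ref{cor:majority} place
coherent formulas arbitrarily close to the sharpening beta-transformed
pools and, for $k \geq 3$, to the equally weighted linear pool. The
incoherence of these pools is therefore not by itself evidence of poor
performance. Our prediction spaces are tailored to the formula at hand,
and we make no claim that they describe any particular application.

The characterization does not cover all local formulas. Apart from the
neighborhoods in Theorem \ref{th:main}(iv), we have no existence result
for generators that are asymmetric, amplify a component, or leave
unanimous forecasts unchanged. Example \ref{ex:needed} shows that
further obstructions arise in the first two cases. Pools with unbounded
links, such as the probit pool, and discrete outcomes are also outside
the scope of our results.

\section*{Appendix: Details for Theorem \ref{th:SLP}}

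Let $c < 1$. It suffices to treat $k = 2$. For larger $k$, choose a
forecaster $i$ uniformly at random and announce the choice to all. Then
use the construction for the weights $w_i$ and $1 - w_i$, with all
forecasters other than $i$ receiving the same signal. The notation in
this appendix is independent of Section \ref{sec:proof}.

\medskip\noindent
{\em A Markov chain of signals.} Put $b = 2/c$ and $\Gamma =
4b/(c^2(1-c))$. Let $I_0 = [-1,1]$, and $I_n = -I_{-n} = [\Gamma^n,
b\Gamma^n]$ for $n \geq 1$. The interval $I_n$ has distance at least
$\Gamma^{|n|}/2$ from the others. To each location $\mu \in I_n$ belong
two signals of level $n$, a {\em primary}\/ signal and an {\em echo}.
For even $n$ the primary signal belongs to forecaster 1 and the echo to
forecaster 2. For odd $n$ the roles are reversed.

Let $\mathcal{R}$ be the set of the functions $r : \bigcup_n I_n \to
[\frac13,\frac23]$ that are nondecreasing on each $I_n$. It is convex
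and compact in $\prod_n L^1(I_n)$. Given $r \in \mathcal{R}$ and a
small $\epsilon > 0$, we define the random {\em partner}\/ of a signal.
The partner of an echo is the primary signal at the same location. The
partner of the primary signal at $\mu \in I_n$ is
\begin{itemize}
\item the echo at $\mu$, with probability $1 - \epsilon$;
\item a primary signal in $I_{n+1}$ with density proportional to $1 -
  r$, with probability $\epsilon \, r(\mu)$;
\item a primary signal in $I_{n-1}$ with density proportional to $r$,
  with probability $\epsilon \, (1 - r(\mu))$.
\end{itemize}
Consider the Markov chain that stays at a signal of forecaster $i$ with
probability $w_i$, and otherwise moves to a partner. Let $M_t$ and
$N_t$ be its location and level at time $t$, and put
\[
X = (1-c) \sum_{t \geq 0} c^t M_{t+1}, \qquad
X^* = (1-c) \sum_{t \geq 0} c^t M_t = M_0 + c \, (X - M_0).
\]
In each step the location changes with probability at most $\epsilon$,
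and by at most $2b\Gamma^{|N_t|+1}$. For a chain that starts at level
$N$ we have $\E \, \Gamma^{|N_t|} \leq \Gamma^{|N|} (1 +
\epsilon\Gamma)^t$, and so
\begin{equation} \label{eq:moments}
\E |M_t| \leq b \, \Gamma^{|N|} (1 + \epsilon\Gamma)^t, \qquad
\E |M_t - M_0| \leq 2b \, \Gamma^{|N|} \bigl( (1 + \epsilon\Gamma)^t - 1 \bigr).
\end{equation}
Fix $\epsilon$, independently of $r$ and $N$, so small that $\vartheta
= c(1 + \epsilon\Gamma) < 1$ and $\E |X^* - M_0| \leq \Gamma^{|N|}/8$.
Let $F_v$ be the law of $X$ when the chain starts at the signal $v$.

\medskip\noindent
{\em The laws $F_v$ belong to $\cD^+$.} Given the sequence of the
levels and the types of the signals, the newly drawn locations are
independent, with positive densities on their intervals. So $X$ and
$X^*$ are absolutely continuous. Let $S$ be the support of $X - M_0$.
Since the chain may stay put in its first step, $cS \subseteq S$. Now
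consider the paths that climb to a high level $N$ as fast as possible
and then remain there for an arbitrarily long time. As the new
locations range over their intervals, we see from (\ref{eq:moments})
that $S$ contains an interval $[z_N + O(1), \, b z_N + O(1)]$, where
$z_N \to \infty$ because $c\Gamma > 1$. Since $b > 1/c$, the multiples
of these intervals by the powers of $c$ cover $(0,\infty)$. The same
argument applies to the negative half-line, so that $S = \R$.

\medskip\noindent
{\em Choice of $r$.} For $\mu \in I_n$, let $U(\mu)$ be the probability
that $X^* \leq \mu$ when the chain starts at a primary signal in
$I_{n+1}$ with density proportional to $1 - r$. Define $D(\mu)$ in the
same way, for a start in $I_{n-1}$ with density proportional to $r$.
Markov's inequality gives $U \leq \frac14$ and $D \geq \frac34$. Both
functions are nondecreasing on $I_n$, so
\[
\hat r = \frac{D - \frac12}{(D - \frac12) + (\frac12 - U)}
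\]
belongs to $\mathcal{R}$. The map $r \mapsto \hat r$ is continuous.
Indeed, for these starting distributions the law of any finite number
of steps depends continuously on $r$ in total variation. By
(\ref{eq:moments}) the law of $X^*$ is weakly continuous in $r$, and it
has no atoms. The Schauder--Tychonoff theorem yields an $r$ with $r =
\hat r$, and after a change on a null set this holds everywhere.

Start the chain at a signal $v$ with location $\mu$, and let $\tau$ be
the time of the first change of level. This change is upward with
probability $r(\mu)$. Moreover, $X - \mu = c^{\tau-1}(X_\tau^* - \mu)$,
where $X_\tau^*$ is $X^*$ for the chain restarted at time $\tau$. Thus
\[
F_v(\mu) = r(\mu) \, U(\mu) + (1 - r(\mu)) \, D(\mu) = \tfrac12.
\]
So $F_v$ has median $\mu$, and $F_v^c$ is the law of $X^*$. If $v$
belongs to forecaster $i$ and $V$ is its partner, conditioning on the
first step gives
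\begin{equation} \label{eq:SLPfixed}
F_v = w_i \, F_v^c + (1 - w_i) \, \E \, F_V^c.
\end{equation}

\medskip\noindent
{\em The joint law.} Let $\bar r_n$ be the average of $r$ over $I_n$,
and define masses by $m_0 = 1$ and $m_n \bar r_n = m_{n+1}(1 - \bar
r_{n+1})$ for all integers $n$. Assign the mass $(1-\epsilon) \, m_n$
to the pairs that consist of a primary signal, uniform on $I_n$, and
its echo. Assign the mass $\epsilon \, m_n \bar r_n$ to the pairs of
independent primary signals in $I_n$ and $I_{n+1}$, with densities
proportional to $r$ and $1 - r$, respectively. Each pair contains one
signal for each forecaster. The primary signals in $I_n$ have total
mass $m_n$ and are uniformly distributed, and the conditional law of
either signal given the other is the partner law above. Hence
(\ref{eq:SLPfixed}) is equation (\ref{eq:fixed}). Signals at different
levels give different medians, which yields (C2).

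It remains to show that $\sum_n m_n < \infty$. A chain that starts at
level $N \geq 1$ has $M_t > 0$ for $t < N$. By (\ref{eq:moments}), the
negative terms in $X^*$ have expected total $O(\vartheta^N \Gamma^N)$.
With probability $1 - O(\vartheta^N)$, therefore,
\begin{equation} \label{eq:high}
X^* \geq \tfrac12 (1-c) \, \Gamma^N = 2b \, \Gamma^{N-1} / c^2.
\end{equation}
Taking $N = n + 1$, we see that $U \to 0$ uniformly on $I_n$ as $n \to
\infty$. On the other hand, a chain that starts at a primary signal of
level $n - 1 \geq 1$ moves up in each of its first two steps with
probability at least $w_1 w_2 \epsilon^2/9$. In that case
(\ref{eq:high}) gives $X^* \geq c^2 X_2^* \geq 2b\Gamma^n$, with
conditional probability tending to one. So $D$ is bounded away from one
on $I_n$, uniformly for large $n$. Since $r = \hat r$, it follows that
$\limsup_{n \to \infty} \bar r_n < \frac12$. By the mirror argument,
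$\liminf_{n \to -\infty} \bar r_n > \frac12$. The masses $m_n$ thus
decay geometrically in both directions. We normalize them and apply
Lemma \ref{le:signals}. \qed

\section*{References}

\begin{list}{}{\leftmargin 7mm \itemindent -7mm \itemsep 0mm \parsep 1mm}

\item Bates, P.~W., Fife, P.~C., Ren, X.~and Wang, X.~(1997). Traveling
waves in a convolution model for phase transitions. {\em Archive for
Rational Mechanics and Analysis}, {\bf 138}, 105--136.

\item Carr, J.~and Pego, R.~L.~(1989). Metastable patterns in solutions
of $u_t = \epsilon^2 u_{xx} - f(u)$. {\em Communications on Pure and
Applied Mathematics}, {\bf 42}, 523--576.

\item Chen, X.~(1997). Existence, uniqueness, and asymptotic stability
of traveling waves in nonlocal evolution equations. {\em Advances in
Differential Equations}, {\bf 2}, 125--160.

\item Dawid, A.~P., DeGroot, M.~H.~and Mortera, J.~(1995). Coherent
combination of experts' opinions (with discussion). {\em Test}, {\bf
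4}, 263--313.

\item Debreu, G.~(1960). Topological methods in cardinal utility
theory. In Arrow, K.~J., Karlin, S.~and Suppes, P.~(eds.), {\em
Mathematical Methods in the Social Sciences, 1959}, Stanford University
Press, pp.~16--26.

\item Gallow, J.~D.~(2018). No one can serve two epistemic masters.
{\em Philosophical Studies}, {\bf 175}, 2389--2398.

\item Gneiting, T.~and Ranjan, R.~(2011). Combining predictive
distributions. Preprint, \url{arXiv:1106.1638}. A revised version
appeared in {\em Electronic Journal of Statistics}, {\bf 7} (2013),
1747--1782.

\item Hirsch, M.~W., Pugh, C.~C.~and Shub, M.~(1977). {\em Invariant
Manifolds}. Lecture Notes in Mathematics 583, Springer.

\item Hora, S.~C.~(2004). Probability judgments for continuous
quantities: Linear combinations and calibration. {\em Management
Science}, {\bf 50}, 597--604.

\item Hora, S.~C., Fransen, B.~R., Hawkins, N.~and Susel, I.~(2013).
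Median aggregation of distribution functions. {\em Decision Analysis},
{\bf 10}, 279--291.

\item Kr\"uger, F.~(2026). A kernel score perspective on forecast
disagreement and the linear pool. Preprint, \url{arXiv:2412.09430},
version of June 2026.

\item Lichtendahl, K.~C., Grushka-Cockayne, Y., Jose, V.~R.~R.~and
Winkler, R.~L.~(2017). Bayesian ensembles of binary-event forecasts:
When is it appropriate to extremize or anti-extremize? Preprint,
\url{arXiv:1705.02391}.

\item Natterer, F.~(1986). {\em The Mathematics of Computerized
Tomography}. Teubner and Wiley.

\item Ranjan, R.~and Gneiting, T.~(2010). Combining probability
forecasts. {\em Journal of the Royal Statistical Society Ser.~B}, {\bf
72}, 71--91.

\item Satop\"a\"a, V.~A.~(2017). Combining information from multiple
forecasters: Inefficiency of central tendency. Preprint,
\url{arXiv:1706.06006}.

\item Singh, K., Xie, M.~and Strawderman, W.~E.~(2005). Combining
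information from independent sources through confidence distributions.
{\em Annals of Statistics}, {\bf 33}, 159--183.

\item Wang, X., Hyndman, R.~J., Li, F.~and Kang, Y.~(2023). Forecast
combinations: An over 50-year review. {\em International Journal of
Forecasting}, {\bf 39}, 1518--1547.

\item Winkler, R.~L.~(1981). Combining probability distributions from
dependent information sources. {\em Management Science}, {\bf 27},
479--488.

\end{list}

\end{document}
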